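\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb E}
\newcommand{\err}{\varepsilon}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\bP}{\mathbf P}
\newcommand{\bw}{\mathbf w}
\allowdisplaybreaks[1]
\title{\textbf{Asymptotic optimality of random codes and Petz recovery
for a zero-variance quantum channel}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Can a carefully designed quantum code always do better than a random one?
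We construct a channel, of fixed but very large finite dimension, for which
it cannot, to leading order in the error. The channel has quantum capacity
$\log_2K$ and zero coherent-information variance. For $n$ uses and a
maximally entangled target of dimension $m\ge2$, the optimal infidelity is
$(1+o(1))(m^2-1)/(4mK^n)$ whenever $m/K^n\to0$. This holds for entanglement
generation, entanglement transmission, and one-way distillation from the
Choi state. Random subspaces with Petz decoding attain it. For this channel
and in this regime, the protocol of Can and Wilde is therefore
asymptotically optimal. Their binary-testing bound can be improved by
exactly a factor of four, or two ebits, for large targets. The reliability
function equals the straight-line random-coding exponent at every rate
between zero and capacity. No classical discrete memoryless channel of
positive capacity has this property, because expurgation helps at low rates.
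Our converse covers all codes and decoders, at rates where backward
classical communication would give zero error.
\end{abstract}

\tableofcontents

\section{Introduction}
\subsection{Background and motivation}
How small can the error be when two laboratories establish entanglement
through noise? The general guarantees come from random codes. Such a
guarantee can be pessimistic for two reasons: the analysis may be loose, or
some other code may be much better.

Can and Wilde~\cite{CW} gave a particularly simple guarantee, using random
subspaces, the Petz decoder, and a trace inequality of Cheng~\cite{Cheng23}.
For a state $\rho_{AB}$ with $d=\dim A$ and a target dimension $2\le m\le d$,
define the binary testing cost
\begin{equation}\label{eq:cost}
 e_{d,m}\coloneqq\min_{0\le T\le I}\Bigl\{\Tr[(I-T)\rho_{AB}]
 +\frac{dm-1}{d^2-1}\Tr[T(dI_A\otimes\rho_B-\rho_{AB})]\Bigr\}.
\end{equation}
Their Theorem~3.1 achieves infidelity at most $e_{d,m}(1-e_{d,m}/(dm))$.
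Their Corollary~4.1 deduces that infidelity $\err$ is achievable if
\begin{equation}\label{eq:slack}
 \log_2m\le I_H^{\err-\nu}(A\rangle B)_\rho-\log_2\frac1\nu,
 \qquad 0<\nu\le\err<1.
\end{equation}
Here $2^{-I_H^\delta}$ is the minimum of $\Tr[T(I_A\otimes\rho_B)]$ over
effects with $\Tr[T\rho_{AB}]\ge1-\delta$. Cheng independently obtained the
bound $e_{d,m}$ for entanglement generation, together with a Gallager-type
bound~\cite{Cheng26}.

These guarantees are most transparent when the coherent-information variance
vanishes, a case solved in \cite[Proposition~6.4]{CW}. If the coherent
information is $\log_2K$, then the guarantee for $n$ copies is essentially
$m/K^n$. There is good reason to suspect that this is far from optimal. The
test never rejects the true state, so the whole cost comes from accidental
overlaps within the random code. Classically, removing such overlaps by
expurgation improves the error exponentially at low rates, for every
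discrete memoryless channel of positive capacity~\cite{Gallager}.
Expurgation also improves random-coding exponents for some quantum
channels~\cite{Hamada,Barg}. We show that it can nevertheless fail
completely.

\subsection{Summary of results}
Our example is a \emph{random-projection channel}. It projects a
$d$-dimensional input onto a randomly selected $K$-dimensional subspace,
with $d=256K$. Bob receives the projected state and the name of the
subspace. The subspaces come from a finite design, so all systems are finite
dimensional.

Theorem~\ref{thm:main} states that, if $K$ and the order of the design are
fixed and sufficiently large, then the optimal infidelity satisfies
\begin{equation}\label{eq:intro}
 \err^*(n,m)=\frac14\Bigl(1-\frac1{m^2}\Bigr)\frac m{K^n}\,(1+o(1))
 \qquad\text{as }\frac m{K^n}\to0,\quad m\ge2.
\end{equation}
The estimate is uniform. It covers a single qubit, for which the error is
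asymptotic to $\frac38K^{-n}$, and every positive rate below capacity. It
also covers codes whose distance from capacity, in ebits, grows arbitrarily
slowly. For this channel it has three consequences.

First, it measures the room for improving \cite{CW}. In the regime of
\eqref{eq:intro}, their protocol is optimal up to a factor $1+o(1)$, and the
optimal error is asymptotic to $\frac14(1-m^{-2})$ times their bound.

Second, the slack in \eqref{eq:slack} is necessary. At every error tolerance,
a variant of the example exceeds the right side of \eqref{eq:slack} by
$2+o(1)$ ebits, and by no more, as $\nu\to0$ with sufficiently many copies.

Third, the reliability function is $\log_2K-R$ for all $0<R<\log_2K$.

Earlier exact exponents for quantum communication match random coding with
converses of sphere-packing type. Berta, Cheng, and Yao~\cite{BCY} do this at
high rates for maximally correlated states and generalized dephasing
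channels. Cheng~\cite{Cheng26} and Mao and Fang~\cite{MF} do it for erasure
channels. In our example the critical rate equals the capacity, so the
entire exponent is the straight-line part that lies below the critical rate.
Moreover, if Bob could report the subspaces to Alice, they would share
$n\log_2K$ perfect ebits. Any converse that remains valid with two-way
assistance, such as those of~\cite{TBR}, thus gives no positive error for
$m\le K^n$. Classically, Barg and McGregor~\cite{BM} proved that the straight
line is tight on an interval below the critical rate for certain binary
symmetric channels. To our knowledge, \eqref{eq:intro} gives the first
channel for which it is proved tight all the way down to zero rate.

The upper bound in \eqref{eq:intro} is a routine calculation, in the spirit
of \cite{Klesse,MTW}. The contribution is the converse. Its starting point is
the theory of quantum weight enumerators~\cite{SL,Rains}. If a code is good,
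then small groups of inputs carry almost no logical information. Hence
orthogonal codewords have almost the same marginals there, and the overlap
of those marginals is at least about the reciprocal of their dimension. For
our channel, these forced overlaps already equal the second moment of a
random code. Classical codewords are under no such constraint.

A second moment does not by itself bound the infidelity from below. It must
be divided by the likelihood of the observed subspaces, and it could also be
carried by a few large eigenvalues. We handle the first problem by
conditioning on a weak observation of each subspace. The second is handled
with a fourth-moment estimate. The tensorization in the first step is
modeled on proofs of hypercontractivity~\cite{Bonami,Borell}. The second
step uses a standard comparison of Haar and Gaussian matrices~\cite{MP} and
a calculation of the kind behind iterated noncommutative Khintchine
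inequalities~\cite{HP}. Random projections also appear as a noise model
in~\cite{FHH}.

\subsection{Paper organization}
Section~\ref{sec:tools} defines the tasks and the channel and collects the
tools. Section~\ref{sec:main} states and proves the main theorem.
Section~\ref{sec:consequences} derives its consequences.
Section~\ref{sec:scope} shows that the factor of four is not available for
every channel, and Section~\ref{sec:conclusion} concludes.
Appendix~\ref{app:weak} constructs the weak observation, and
Appendix~\ref{app:fourth} proves the fourth-moment estimate.

\section{Operational setting and tools}\label{sec:tools}
We first express the infidelity of an arbitrary code through one random
matrix. We then introduce the identity that controls its second moment and
the inequality that controls its normalization.

\subsection{Notation}
The operator and Hilbert--Schmidt norms are $\|\cdot\|$ and $\|\cdot\|_2$.
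For $m\times m$ matrices, $\tr\coloneqq\frac1m\Tr$. For a random such matrix,
$\|X\|_{L_p}\coloneqq(\E\tr|X|^p)^{1/p}$. Expressions such as $\Tr(XY)^2$
mean $\Tr[(XY)^2]$, and identity factors are implicit.

Let $\cH$ be the real Hilbert space of Hermitian $d\times d$ matrices, with
$\langle X,Y\rangle=\Tr[XY]$. Let $\cH_0$ be its traceless subspace. For an
operator $Y$ on several sites, $Y^\circ$ is its projection onto the tensor
power of $\cH_0$. The letters $S,U$ denote subsets of $\{1,\dots,n\}$ and
also the corresponding input systems.

\subsection{Coding tasks}
We use the three tasks of \cite[Section~2.2]{CW}. Each aims at a maximally
entangled state $\Phi^m$, and its infidelity is one minus the overlap of the
final state with $\Phi^m$.

In \emph{entanglement generation}, Alice prepares a pure state on $LA^n$,
with $\dim L=m$, and sends $A^n$ through $\cN^{\otimes n}$. Bob then applies
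any decoding channel. In \emph{entanglement transmission}, her state is
instead obtained by applying an encoding channel to half of $\Phi^m$. In
\emph{one-way distillation}, they start from $n$ copies of the Choi state
$\rho_{AB}=(\mathrm{id}\otimes\cN)(\Phi^d)$. Alice applies any instrument and
sends its outcome to Bob, who decodes.

We write $\err^*(n,m)$ for the optimal infidelity of any one of these tasks.
Entanglement generation has the smallest of the three. Indeed, each Kraus
operator of Alice's encoder or instrument produces a pure channel input, and
the infidelity is an average over these inputs.

\subsection{The random-projection channel}
Set $k\coloneqq256$ and $d\coloneqq kK$. A \emph{design of order $q$} is a
finitely supported distribution $\mu$ on rank-$K$ projectors
$\Pi_e=V_eV_e^\dagger$ on $\mathbb C^d$, with $V_e$ isometries, such that
$\E\Pi^{\otimes q}$ equals its Haar average. Designs of every order exist by
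Carath\'eodory's theorem. For $q\ge4$, define
\begin{equation}\label{eq:channel}
 \cN(X)\coloneqq k\sum_e\mu_e\,V_e^\dagger XV_e\otimes|e\rangle\langle e|.
\end{equation}
For $\Pi\sim\mu$, put $P\coloneqq k\Pi$ and $u\coloneqq P-I$. Then $\E P=I$,
so $\cN$ preserves the trace. Also $P^2=kP$ and $\|u\|_2^2=d(k-1)$. The
covariance of $u$ is invariant under unitary conjugation, and hence
\begin{equation}\label{eq:gamma}
 \E\langle Y,u\rangle^2=\gamma\|Y\|_2^2\quad(Y\in\cH_0),\qquad
 \gamma\coloneqq\frac{d(k-1)}{d^2-1}\in\Bigl[\frac{1-1/k}K,\frac1K\Bigr].
\end{equation}
Given $e$, the Choi state is maximally entangled with Schmidt rank $K$. It
commutes with $I_A\otimes\rho_B$, and their ratio on its support is $K$.
Thus the coherent information is $\log_2K$ and its variance is zero.

It will be useful to give Alice a noiseless side register $C$ of dimension
$N$. A \emph{code} is then a linear map $\Psi\colon\mathbb C^m\to A^nC$ with
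$\|\Psi\|_2=1$. It describes the state
$|\psi\rangle=\sum_l|l\rangle_L\otimes\Psi|l\rangle$. The original problem
has $N=1$. For independent copies $P_1,\dots,P_n$ of $P$, define
\begin{equation}\label{eq:objects}
 \tau\coloneqq\Psi\Psi^\dagger,\quad
 \bP\coloneqq\bigotimes_iP_i,\quad
 G\coloneqq m\Psi^\dagger\bP\Psi,\quad
 t\coloneqq\tr G=\Tr[\tau\bP],\quad h\coloneqq\tr\sqrt G.
\end{equation}
Expectations refer to $\mu^{\otimes n}$. The physical outcome distribution
has density $t$ with respect to it.

\begin{lemma}[Infidelity of a code]\label{lem:error}
The smallest infidelity of $\Psi$ over all decoders is
\begin{equation}\label{eq:error}
 \err(\Psi)=1-\E h^2=\E\tr(\sqrt G-h)^2,
\end{equation}
and the Petz decoder attains it. If $V$ is an isometry into $\mathbb C^m$
and $\omega\coloneqq\|\Psi V\|_2^2>0$, then the subcode
$\Psi'=\Psi V/\sqrt\omega$ satisfies $\err(\Psi)\ge\omega\,\err(\Psi')$.
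\end{lemma}
\begin{proof}
Given the outcomes, Alice and Bob share a pure state whose marginal on $L$
is $G^\top/(mt)$. Bob cannot change this marginal. By monotonicity of
fidelity, the overlap with $\Phi^m$ is at most $h^2/t$. The Petz decoder has
fidelity $\frac1m\Tr(\zeta_{LB}\zeta_B^{-1/2})^2$ on a state $\zeta_{LB}$
\cite[Lemma~2.6]{CW}, which here equals $h^2/t$. Averaging with density $t$
and using $\E t=1$ proves \eqref{eq:error}.

Equivalently,
$\err(\Psi)=\E\min_{b\ge0}\Tr(\sqrt{\Psi^\dagger\bP\Psi}-b)^2$, which is
homogeneous of degree two in $\Psi$. The function
$\lambda\mapsto(\sqrt\lambda-b)^2$ is convex and nonnegative, so its trace
cannot increase under compression by $V$.
\end{proof}

\subsection{A weight-enumerator identity}
For a Hermitian operator $Y$ on $A^n$, define the traceless matrix
\begin{equation}
 \Delta(Y)\coloneqq m\Psi^\dagger Y\Psi-\Tr[\tau Y]I,
\end{equation}
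so that $\Delta(\bP)=G-t$. The logical information held in $SC$ is measured by
\begin{equation}
 \Theta_S\coloneqq\psi_{LSC}-\frac{I_L}m\otimes\tau_{SC}.
\end{equation}
The case $Z=I$ of the next lemma is the usual relation between unitary weight
enumerators~\cite{Rains}.

\begin{lemma}[Enumerator identity]\label{lem:enumerator}
Let $Z$ be Hermitian on $S$, and let $(E_j)_j$ be an orthonormal basis of
Hermitian operators on $S^c$. Then
\begin{equation}\label{eq:enumerator}
 \sum_j\tr\Delta(Z\otimes E_j)^2
 =\Bigl(m-\frac1m\Bigr)\Tr(\tau_{SC}Z)^2-\Tr(\Theta_SZ)^2.
\end{equation}
\end{lemma}
\begin{proof}
Since $\psi$ is pure, $\tr\Delta(Y)^2=m\Tr(\tau Y)^2-\Tr(\psi Y)^2$. Use
$\sum_jE_jXE_j=\Tr_{S^c}[X]\otimes I_{S^c}$. The left side of
\eqref{eq:enumerator} becomes $m\Tr(\tau_{SC}Z)^2-\Tr(\psi_{LSC}Z)^2$. Now
insert the definition of $\Theta_S$. The cross terms vanish because
$\Tr_L\Theta_S=0$.
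\end{proof}

\subsection{Weak observations and reciprocal likelihoods}
We next introduce a noisy observation $w$ of $P$, used only in the analysis.
It gives an unbiased estimate of $u$, yet leaves almost all the variance of
$u$ in every direction. We write $\E_w$ and $\Var_w$ for conditional moments
given $w$.

\begin{lemma}[Weak observation]\label{lem:weak}
For every $\sigma>0$ there is $\kappa\ge1$ with the following property. Let
$K$ be sufficiently large, and let $\mu$ be a design of sufficiently large
order, depending on $\sigma$ and $K$. Then there are a random variable $w$,
jointly distributed with $P$, and a bounded function $y=y(w)\in\cH_0$, such
that for every unit vector $Y\in\cH_0$:
\begin{enumerate}
\item[(a)] $\E[y\mid P]=u$ and
 $\E[\langle Y,y-u\rangle^4\mid P]\le(\sigma K)^2$.
\item[(b)] For every $w$, the conditional law of $P$ has density in
 $[1/\kappa,\kappa]$ with respect to its unconditional law.
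\item[(c)] For every $w$, $\Var_w\langle Y,u\rangle\ge(1-2^{-9})\gamma$ and
 $\E_w\Tr(YP)^2\ge\frac12$.
\end{enumerate}
\end{lemma}
The proof is in Appendix~\ref{app:weak}. We observe the $n$ sites
independently and write $\bw=(w^{(1)},\dots,w^{(n)})$. Given $\bw$, the
$P_i$ are still independent. The next lemma lets us replace a reciprocal
likelihood by a function of $\bw$ alone, with no loss per site.

\begin{lemma}[Reciprocal likelihood bound]\label{lem:reciprocal}
In the setting of Lemma~\ref{lem:weak}, suppose that $\gamma\le\sigma K$. Let
\[
 \varphi(u_1,\dots,u_n)
 =\sum_U\Bigl\langle\varphi_U,\bigotimes_{i\in U}u_i\Bigr\rangle,
 \qquad\varphi_U\in\cH_0^{\otimes U},
\]
with the $\varphi_U$ not all zero. There is a function $f(\bw)>0$ such that
\begin{equation}\label{eq:reciprocal}
 \E\Bigl[\frac1f\Bigm|\bP\Bigr]\le\frac1{|\varphi(u_1,\dots,u_n)|},
 \qquad
 \E f^2\le\sum_U(38\sigma K)^{|U|}\|\varphi_U\|_2^2.
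\end{equation}
\end{lemma}
\begin{proof}
We start with a scalar inequality. If $\E\xi=0$ and $\E\xi^4\le v^2$, with
$v>0$, then
\begin{equation}\label{eq:scalar}
 \E\bigl((a+\xi)^2+36v\bigr)^{-1/2}\le1/|a|\qquad(a\in\mathbb R).
\end{equation}
This is immediate if $a^2\le36v$. Otherwise rescale so that $a=1$ and
$b\coloneqq36v<1$. The function $\phi(z)=((1+z)^2+b)^{-1/2}$ satisfies
\[
 \phi(z)\le\phi(0)+\phi'(0)z+8z^2+16z^4/\sqrt b .
\]
For $z\ge-\frac12$, this follows from $\phi''\le2\phi^3\le16$. For
$z<-\frac12$, the last term alone exceeds $\phi(z)$ and the others are
positive. Taking expectations gives
$\E\phi(\xi)\le1-b/4+8b/36+16b/36^2\le1$, which proves \eqref{eq:scalar}.

Let $g_1,\dots,g_n$ be independent standard Gaussian vectors in $\cH_0$.
Put $z_i\coloneqq y(w^{(i)})+6\sqrt{\sigma K}\,g_i$ and
\[
 f_j^2\coloneqq\E_g\,\varphi(z_1,\dots,z_j,u_{j+1},\dots,u_n)^2 .
\]
Thus $f_0=|\varphi(u_1,\dots,u_n)|$. We take $f\coloneqq f_n$, which is a
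positive function of $\bw$.

Fix $\bP$ and the observations before site $j$. Then
$f_{j-1}^2=\sum_lA_l(u_j)^2$ for finitely many affine functions $A_l$, and
\[
 f_j^2=\sum_l\bigl(A_l(y(w^{(j)}))^2+36\sigma K\|\nabla A_l\|_2^2\bigr).
\]
On nonnegative random variables, the functional
$X\mapsto(\E X^{-1/2})^{-2}$ is superadditive, by the reverse Minkowski
inequality. Apply it with the expectation over $w^{(j)}$. By
\eqref{eq:scalar} and Lemma~\ref{lem:weak}(a), its value on the $l$th summand
is at least $A_l(u_j)^2$. Hence the conditional mean of $1/f_j$ is at most
$1/f_{j-1}$. Iteration proves the first inequality in \eqref{eq:reciprocal}.

Finally, the $z_i$ are independent and centered, with covariance at most
$\gamma+\sigma K+36\sigma K\le38\sigma K$. This proves the second inequality.
\end{proof}

\section{The optimal infidelity and its proof}\label{sec:main}
We now state the main result and prove it.

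\begin{theorem}[Optimal infidelity]\label{thm:main}
For every sufficiently large integer $K$, there are an integer $q\ge4$ and
constants $c_K,\beta>0$ such that the following holds. Let $\cN$ be the
channel \eqref{eq:channel}, with $d=256K$ and any design of order $q$. Let
$n\ge1$ and $2\le m\le K^n$, and set $x\coloneqq m/K^n$. Then, for each of
entanglement generation, entanglement transmission, and one-way distillation
from the Choi state,
\begin{equation}\label{eq:main}
 1-c_Kx^\beta\ \le\ \frac{\err^*(n,m)}{\frac14(1-m^{-2})\,x}\ \le\
 (1+3\sqrt x)^2 .
\end{equation}
The upper bound holds for the average infidelity of Haar-random subspaces
with Petz decoding.
\end{theorem}

\subsection{Proof strategy and the random-coding bound}
We begin with the upper bound. Let $\Psi=V/\sqrt m$ for a Haar-random
isometry $V$. This is an entanglement transmission code. It is also the code
produced by each of the equally likely outcomes of the distillation
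instrument in \cite[Section~3.1]{CW}, when its unitary is Haar distributed.
So it suffices to bound the mean $\bar\err$ of $\err(\Psi)$.

In computing this mean, we may fix $V$ and take $\bP$ to be $k^n$ times a
Haar-random projector of rank $K^n$. Equation~\eqref{eq:gamma} in dimension
$d^n$, summed over a traceless basis on the code space, gives
$\|G-t\|_{L_2}^2\le(1-m^{-2})x$.

Let $\Omega$ be a complex Wishart matrix on $\mathbb C^{d^n}$ with $K^n$
degrees of freedom and mean $I$. Its conditional mean given its range is
distributed as $\bP$. Jensen's inequality and the first four Wishart moments
give
\[
 \|G-1\|_{L_4}^4\le\|V^\dagger\Omega V-1\|_{L_4}^4
 =2x^2+x^3+(1+5x)K^{-2n}\le5x^2 .
\]
Now $\sqrt G-\frac{1+t}2=\frac12(G-t)-\frac12(\sqrt G-1)^2$, and $h$ is the
scalar that minimizes the expression in \eqref{eq:error}. Therefore
\[
 \sqrt{\bar\err}\le\tfrac12\|G-t\|_{L_2}+\tfrac12\|G-1\|_{L_4}^2
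 \le\tfrac12\sqrt{(1-m^{-2})x}\,(1+3\sqrt x).
\]
This proves the upper bound in \eqref{eq:main}.

For the converse, fix
\begin{equation}\label{eq:constants}
 c_0\coloneqq4k,\qquad\sigma\coloneqq(4c_0)^{-64}/38,
\end{equation}
and take $\kappa$ from Lemma~\ref{lem:weak}. The letter $c$ denotes a large
absolute constant that may change from line to line. It may depend on
$k,\sigma,\kappa$, but never on $K$, the design, $n$, $m$, $N$, or the code.
We choose $K$ after these constants, so that any fixed negative power of
$K^n$ dominates $c^n$. The order of the design is chosen last.

With a side register, we set $x\coloneqq m/(NK^n)$. The lower bound will
follow from the next statement.

\begin{proposition}[Converse with a side register]\label{prop:block}
With the choices above, let $n$ exceed an absolute constant. Suppose that
$m\ge2$, that $x\le K^{-n/2}$, and that either $N=1$ or
$x\ge2^{-n}K^{-n/2}$. Then every code satisfies
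\begin{equation}\label{eq:block}
 \err(\Psi)\ge\tfrac14(1-m^{-2})\,x\,(1-c\,e^{-n/384}).
\end{equation}
\end{proposition}

The proof has three stages. We pass to a large subcode with controlled
spectra. We then bound its infidelity from below by a second moment
conditioned on $\bw$. Finally, the enumerator identity bounds that moment.

\subsection{Regular subcodes}
Call a code \emph{admissible} if
\begin{equation}\label{eq:admissible}
 m\ge2,\qquad\err(\Psi)\le x\le K^{-n/2},\qquad\|\tau\|\le8/m,
\end{equation}
and either $N=1$ or $x\ge4^{-n}K^{-n/2}$. Call it \emph{regular} if, in
addition,
\begin{equation}\label{eq:regular}
 \|\tau_C\|\le2\Lambda/N,\qquad\Lambda\coloneqq(8kc_0)^{n/2}K^{n/4}.
\end{equation}
Set $X\coloneqq G-h^2$. An admissible code has $\|G\|\le8k^n$, so
\eqref{eq:error} gives
\begin{equation}\label{eq:X}
 \|\Delta(\bP)\|_{L_2}^2\le\|X\|_{L_2}^2\le32k^nx .
\end{equation}

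\begin{lemma}[Marginals of admissible codes]\label{lem:purity}
If $\Psi$ is admissible, $n\ge7$, and $|S|\le n/2$, then
\begin{equation}\label{eq:purity}
 \frac{\|\Theta_S\|_2^2}m\le\frac{c_0^nK^{-n/2}}N,\qquad
 \Tr\tau_{SC}^2\le\frac{c_0^nK^{-|S|}}N,\qquad
 \|\tau_S^\circ\|_2^2\le c_0^nK^{-|S|}.
\end{equation}
\end{lemma}
\begin{proof}
Put $b_S\coloneqq(1-m^{-2})\Tr\tau_{SC}^2-\|\Theta_S\|_2^2/m$. This is
nonnegative by Lemma~\ref{lem:enumerator} with $Z=I$. By \eqref{eq:gamma},
$\E\langle Y,P\rangle^2=(1-\gamma/d)(\Tr Y)^2+\gamma\|Y\|_2^2$ on $\cH$.
Expanding the tensor power of this form gives
\[
 \|\Delta(\bP)\|_{L_2}^2=m\sum_S(1-\gamma/d)^{|S|}\gamma^{n-|S|}\,b_S .
\]
Each coefficient in the sum is at least $2^{-n}K^{|S|-n}$. By \eqref{eq:X},
\begin{equation}\label{eq:bS}
 b_S\le32(2k)^nK^{-|S|}/N\qquad\text{for every }S.
\end{equation}

Let $|S|\le n/2$. If $N=1$, then purity of $\psi$ gives
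$\|\Theta_S\|_2^2=\Tr\tau_{S^c}^2-\frac1m\Tr\tau_S^2=b_{S^c}$, and
\eqref{eq:bS} applies. Otherwise, use $\|\Theta_S\|_2\le1$ and
$1/m\le4^nK^{-n/2}/N$. In both cases
$\|\Theta_S\|_2^2/m\le32(2k)^nK^{-n/2}/N$, which gives the first claim.
Adding \eqref{eq:bS} gives the second, since $1-m^{-2}\ge\frac34$. The third
follows from $\Tr\tau_S^2\le N\Tr\tau_{SC}^2$.
\end{proof}

\begin{lemma}[Reduction to regular codes]\label{lem:regular}
It suffices to prove \eqref{eq:block} for regular codes.
\end{lemma}
\begin{proof}
Let $\Psi$ satisfy the hypotheses of Proposition~\ref{prop:block}. We may
assume that $\err(\Psi)\le x/4$. Put $\bar G\coloneqq m\Psi^\dagger\Psi$ and
$\bar h\coloneqq\tr\sqrt{\bar G}\le1$. Monotonicity of fidelity on $L$ gives
$\tr(\sqrt{\bar G}-\bar h)^2=1-\bar h^2\le x/4$. For $\lambda>4$ we have
$(\sqrt\lambda-\bar h)^2\ge\lambda/4$.

Discard the eigenspaces of $\bar G$ with eigenvalue above $4$. This removes
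at most a fraction $x\le2^{-n}$ of both the dimension and the weight
$\|\Psi\|_2^2$. By Lemma~\ref{lem:error}, the remaining subcode is
admissible. If $N=1$, it is regular.

Otherwise, let $m_1$ be its dimension. Lemma~\ref{lem:purity} with
$S=\emptyset$ shows that its marginal on $C$ has at most $c_0^nN/\Lambda^2$
eigenvalues above $\Lambda/N$. Keep only those logical vectors whose images
have no component in the corresponding eigenspaces. This imposes at most
\[
 d^nc_0^nN/\Lambda^2=8^{-n}K^{n/2}N\le2^{-n}m_1
\]
linear conditions, and removes weight at most $8\cdot2^{-n}$. Before
normalization, the new marginal on $C$ is dominated by the old one and is
supported on its eigenspaces with eigenvalue at most $\Lambda/N$. So
\eqref{eq:regular} holds.

Altogether, the final subcode retains a fraction at least $1-c2^{-n}$ of the
dimension and of the weight. Before normalization, its state has operator
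norm at most $4/m$. It is therefore regular. By Lemma~\ref{lem:error},
\eqref{eq:block} for this subcode implies \eqref{eq:block} for $\Psi$, with a
larger $c$.
\end{proof}

\subsection{Removing the likelihood from the denominator}
From now on, the code is regular. Its departure from maximally mixed
marginals is measured by
\begin{equation}\label{eq:Sigma}
 \Sigma\coloneqq\sum_{|U|\le n/64}(K/128)^{|U|}\|\tau_U^\circ\|_2^2\ \ge\ 1,
\end{equation}
where $\tau_\emptyset^\circ=1$. We will see that this departure raises the
relevant second moment by a factor $\Sigma$, while the denominator costs only
$\sqrt\Sigma$.

The likelihood has the expansion
$t=\sum_U\langle\tau_U^\circ,\bigotimes_{i\in U}u_i\rangle$. Apply
Lemma~\ref{lem:reciprocal} to
\[
 \varphi\coloneqq2^{1-n}
 +\sum_{|U|\le n/2}\Bigl\langle\tau_U^\circ,\bigotimes_{i\in U}u_i\Bigr\rangle .
\]
By \eqref{eq:purity} and \eqref{eq:constants}, the sets with
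$n/64<|U|\le n/2$ contribute at most $2^nc_0^n(38\sigma)^{n/64}=2^{-n}$ to
the bound on $\E f^2$. Since $38\sigma\le1/128$, it follows that
\begin{equation}\label{eq:Ef}
 \E f\le\sqrt\Sigma\,(1+c2^{-n}).
\end{equation}

Let $\mathcal E$ be the event that $\varphi<t+2^{-n}$. On this event, the
omitted part of $t$ exceeds $2^{-n}$. That part has second moment
$\sum_{|U|>n/2}\gamma^{|U|}\|\tau_U^\circ\|_2^2\le2^nK^{-n/2}$. Hence
$\Pr(\mathcal E)\le8^nK^{-n/2}$.

Split $X=X'+X''$ as follows. On $\mathcal E$, set $X'=0$. Off $\mathcal E$,
let $X'$ be the spectral part of $X$ in $[-2^{-n},2^{-n}]$. H\"older's
inequality, \eqref{eq:X}, and $x\le K^{-n/2}$ give
\begin{equation}\label{eq:tail}
 \|X''\|_{L_{4/3}}
 \le2^{n/2}\|X\|_{L_2}^{3/2}+\Pr(\mathcal E)^{1/4}\|X\|_{L_2}
 \le c^nK^{-n/8}\sqrt x .
\end{equation}
Since $h^2\le t$, an eigenvalue $\lambda$ of $G$ retained in $X'$ satisfies
$(\sqrt\lambda+h)^2\le4(t+2^{-n})\le4\varphi$. Define
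$Q(\bw)\coloneqq\E_{\bw}\tr X'^2$. Equations \eqref{eq:error} and
\eqref{eq:reciprocal}, followed by Cauchy--Schwarz, yield
\begin{equation}\label{eq:key}
 4\err(\Psi)\ge\E\Bigl[\mathbf 1_{\mathcal E^c}\frac{\tr X'^2}\varphi\Bigr]
 \ge\E\frac{Q(\bw)}{f(\bw)}\ge\frac{(\E\sqrt Q)^2}{\E f}.
\end{equation}

\subsection{The conditional second moment}
To show that removing $X''$ is harmless, we need the following estimate. It
is proved in Appendix~\ref{app:fourth}.

\begin{lemma}[Fourth moment]\label{lem:fourth}
Let $\Psi$ be regular and $n\ge7$. Let $J_i\colon\cH\to\cH$ be linear maps
with $\E\langle Y,J_iP\rangle^2\le v_i\|Y\|_2^2$ for all $Y\in\cH$. Then
\begin{equation}\label{eq:fourth}
 \Bigl\|\Delta\Bigl(\bigotimes_iJ_iP_i\Bigr)\Bigr\|_{L_4}
 \le c^nK^{n/16}\Bigl(\frac mN\prod_iv_i\Bigr)^{1/2}.
\end{equation}
\end{lemma}

\begin{lemma}[Conditional second moment]\label{lem:conditional}
For a regular code,
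\begin{equation}\label{eq:conditional}
 \E\sqrt Q\ge\sqrt{(1-m^{-2})\,x\,\Sigma}\ (1-2e^{-n/384}).
\end{equation}
\end{lemma}
\begin{proof}
Set $p\coloneqq127/128$ and $\alpha\coloneqq p/K$. We keep $\bw$ fixed until
the last step.

\emph{Estimates at one site.}
Let $\bar u_i\coloneqq\E_{\bw}u_i$. By Lemma~\ref{lem:weak}(b) and
\eqref{eq:gamma}, $\|\bar u_i\|_2^2\le\kappa\gamma$. Define self-adjoint maps
on $\cH$ by
\[
 \mathsf M_i(Y)\coloneqq\E_{\bw}[\langle P_i,Y\rangle P_i],\qquad
 \mathsf B_i(Y)\coloneqq\E_{\bw}[P_iYP_i]-\alpha\Tr[Y]I .
\]
For $Y\in\cH$, write $a=\Tr Y$ and $b=\langle Y^\circ,\bar u_i\rangle$.
Lemma~\ref{lem:weak}(c) gives
\[
 \langle Y,\mathsf M_iY\rangle\ge(a+b)^2+(1-2^{-9})\gamma\|Y^\circ\|_2^2,
\]
whereas
\[
 \|Y\|_2^2=\frac{a^2}d+\|Y^\circ\|_2^2
 \le\frac2d(a+b)^2+\Bigl(1+\frac{2\kappa\gamma}d\Bigr)\|Y^\circ\|_2^2 .
\]
Since $(1-2^{-9})(1-1/k)>p$, we obtain $\mathsf M_i\ge\alpha$ for large $K$.

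Next, $P^2=kP$ implies
\[
 K\langle Y,\mathsf B_iY\rangle=(1-p)a^2+2ab+K\,\E_{\bw}\Tr(Y^\circ P_i)^2 .
\]
Complete the square and use Lemma~\ref{lem:weak}(c) again. For large $K$, we
have $K/2-128\kappa\gamma\ge K/128$, and so
\begin{equation}\label{eq:B}
 K\mathsf B_i\ge(1-p)\mathsf L_i^*\mathsf L_i,\qquad
 \mathsf L_iY\coloneqq
 \Bigl(\Tr Y+\frac{\langle Y,\bar u_i\rangle}{1-p},\ \sqrt K\,Y^\circ\Bigr)
 \in\mathbb R\oplus\cH_0 .
\end{equation}
In particular $\mathsf B_i\ge0$. Also $\mathsf B_i\le k^2$, because
$\|P_i\|=k$. Let $\mathsf B_S$ and $\mathsf L_S$ denote tensor products over
$S$.

\emph{A test matrix.}
Put $\mathsf M\coloneqq\bigotimes_i\mathsf M_i$, and define
\[
 \chi\coloneqq\sum_{|S|\le n/32}\
 \bigotimes_{i\in S}(1-\alpha\mathsf M_i^{-1})
 \otimes\bigotimes_{i\notin S}\alpha\mathsf M_i^{-1},
 \qquad H\coloneqq\Delta(\chi\bP).
\]
The summands are positive, and the sum over all $S$ would be the identity.
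Thus $0\le\chi\le1$, and $\chi$ commutes with $\mathsf M$. Let $\mathsf G\ge0$
be the map on $\cH^{\otimes n}$ with
$\langle Y,\mathsf GY\rangle=\tr\Delta(Y)^2$. Since $H$ is traceless and
$X-\Delta(\bP)$ is scalar,
\[
 \E_{\bw}\tr[HX]=\Tr[\mathsf G\chi\mathsf M],\qquad
 \E_{\bw}\tr H^2=\Tr[\mathsf G\chi^2\mathsf M]\le\Tr[\mathsf G\chi\mathsf M].
\]
Expanding $\tr(X'-H)^2\ge0$ therefore gives
\begin{equation}\label{eq:test}
 Q\ge\Tr[\mathsf G\chi\mathsf M]-2\,\E_{\bw}\tr[HX''].
\end{equation}

Given $\bw$, the vector $\alpha\mathsf M_i^{-1}P_i$ has second-moment
operator $\alpha^2\mathsf M_i^{-1}\le1/K$. For
$(1-\alpha\mathsf M_i^{-1})P_i$, this operator is at most
$\mathsf M_i\le\Tr P^2=k^2K$. Keep the maps fixed and return to the
unconditional law of $P_i$. By Lemma~\ref{lem:weak}(b), these bounds grow by
at most a factor $\kappa$. Applying Lemma~\ref{lem:fourth} to each summand of
$H$ gives
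\[
 \|H\|_{L_4}\le c^nK^{n/16+n/32}\sqrt x .
\]
With Lemma~\ref{lem:weak}(b) and \eqref{eq:tail}, this implies
\begin{equation}\label{eq:cross}
 |\E_{\bw}\tr[HX'']|\le\kappa^n\|H\|_{L_4}\|X''\|_{L_{4/3}}
 \le c^nK^{-n/32}x .
\end{equation}

\emph{Applying the enumerator identity.}
Because $\mathsf M_i-\alpha\ge0$, there are Hermitian matrices $Z_{ij}$ with
$(\mathsf M_i-\alpha)(Y)=\sum_j\langle Z_{ij},Y\rangle Z_{ij}$. Equivalently,
\[
 \sum_jZ_{ij}\otimes Z_{ij}=\E_{\bw}[P_i\otimes P_i]-\alpha\sum_jE_j\otimes E_j
\]
for an orthonormal basis $(E_j)_j$ of $\cH$. Hence
$\sum_jZ_{ij}YZ_{ij}=\mathsf B_i(Y)$. Expand $\chi\mathsf M$ and apply
Lemma~\ref{lem:enumerator} to the tensor products of the $Z_{ij}$:
\[
 \Tr[\mathsf G\chi\mathsf M]=\sum_{|S|\le n/32}\alpha^{n-|S|}
 \Bigl[\Bigl(m-\frac1m\Bigr)\langle\tau_{SC},\mathsf B_S\tau_{SC}\rangle
 -\langle\Theta_S,\mathsf B_S\Theta_S\rangle\Bigr].
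\]
By \eqref{eq:purity} and $\mathsf B_i\le k^2$, the subtracted terms total at
most $c^nK^{n/32-n/2}x$. In the other terms, keep only the component of
$\tau_{SC}$ along $I_C/\sqrt N$. Since $\mathsf B_S\ge0$, this gives
$\langle\tau_{SC},\mathsf B_S\tau_{SC}\rangle
\ge\langle\tau_S,\mathsf B_S\tau_S\rangle/N$. Define $W\ge0$ by
\[
 W^2\coloneqq\sum_{|S|\le n/32}p^{n-|S|}(1-p)^{|S|}\|\mathsf L_S\tau_S\|_2^2 .
\]
Equations \eqref{eq:B}--\eqref{eq:cross} now show that
$Q\ge(1-m^{-2})xW^2-c^nK^{-n/32}x$. For large $K$, it follows that
\begin{equation}\label{eq:rootQ}
 \sqrt Q\ge\sqrt{(1-m^{-2})x}\,(W-2^{-n}).
\end{equation}

\emph{Averaging the observation.}
The quantity $W$ is the Euclidean norm of a vector that is affine in each
$\bar u_i$. These variables are independent and have mean zero. By Jensen's
inequality, $\E W$ is at least the value of $W$ with every $\bar u_i$ set to
zero. Thus
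\[
 (\E W)^2\ge\sum_{|S|\le n/32}p^{n-|S|}(1-p)^{|S|}
 \sum_{U\subseteq S}K^{|U|}\|\tau_U^\circ\|_2^2 .
\]
If $|U|\le n/64$, the total weight of the sets $S\supseteq U$ in this sum is
at least
\[
 128^{-|U|}\Pr\{\operatorname{Bin}(n,1/128)\le n/64\}
 \ge128^{-|U|}(1-e^{-n/384}),
\]
by the Chernoff bound. Hence $(\E W)^2\ge(1-e^{-n/384})\Sigma$. Averaging
\eqref{eq:rootQ} and using $\Sigma\ge1$ proves the lemma.
\end{proof}

\subsection{Completing the theorem}
\begin{proof}[Proof of Proposition~\ref{prop:block}]
For a regular code, \eqref{eq:Ef}, \eqref{eq:key}, and
\eqref{eq:conditional} give
\[
 4\err(\Psi)\ge(1-m^{-2})\,x\,\sqrt\Sigma\,(1-c\,e^{-n/384}).
\]
Since $\Sigma\ge1$, Lemma~\ref{lem:regular} finishes the proof.
\end{proof}

\begin{proof}[Completion of the proof of Theorem~\ref{thm:main}]
It suffices to prove the lower bound for entanglement generation. Put
\[
 \ell\coloneqq\log_K(1/x),\qquad n'\coloneqq\min\{n,\lfloor2\ell\rfloor\},
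 \qquad\beta\coloneqq\frac1{384\ln K}.
\]
By enlarging $c_K$, we may assume that $\ell$ exceeds any given constant
depending on $K$. Then $n'\ge\ell$ and $x\le K^{-n'/2}$.

Condition on the outcomes of the last $n-n'$ channel uses. Their quantum
outputs form a side register of dimension $N=K^{n-n'}$. By \eqref{eq:error},
the original infidelity is an average of the infidelities of the resulting
codes on $n'$ sites. Each has the same value $x=m/(NK^{n'})$.

If $n'=n$, then $N=1$. Otherwise $n'=\lfloor2\ell\rfloor$, and
$x>K^{-(n'+1)/2}\ge2^{-n'}K^{-n'/2}$. In either case
Proposition~\ref{prop:block} applies. Since $e^{-n'/384}\le x^\beta$, it gives
the lower bound in \eqref{eq:main}.
\end{proof}

\section{Hypothesis-testing and reliability consequences}\label{sec:consequences}
Throughout this section, $\cN$ is a fixed channel satisfying
Theorem~\ref{thm:main}. Every statement holds for each of the three tasks.

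\begin{corollary}[Testing cost and reliability function]\label{cor:cost}
Let $e_{d^n,m}$ be the cost \eqref{eq:cost} for $n$ copies of the Choi state.
As $m/K^n\to0$ with $m\ge2$,
\begin{equation}\label{eq:ratio}
 \err^*(n,m)=\tfrac14(1-m^{-2})\,e_{d^n,m}\,(1+o(1)).
\end{equation}
The capacity is $\log_2K$, and for every $0<R<\log_2K$,
\begin{equation}
 \lim_{n\to\infty}-\frac1n\log_2\err^*(n,\lceil2^{nR}\rceil)=\log_2K-R .
\end{equation}
\end{corollary}
\begin{proof}
For $2\le m\le K^n$, the zero-variance formula \cite[Proposition~6.4]{CW}
reads
\[
 e_{d^n,m}=\frac{(d^nm-1)(k^n-1)}{d^{2n}-1}=x\,(1+O(k^{-n})).
\]
Since $x\to0$ forces $n\to\infty$, both displays follow from
\eqref{eq:main}. The matrix $G$ has rank at most $K^n$, so every code has
fidelity at most $K^n/m$. This identifies the capacity.
\end{proof}

The quadratic correction in \cite[Theorem~3.1]{CW} is a factor $1+o(1)$ here,
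so it does not affect \eqref{eq:ratio}. To examine the slack in
\eqref{eq:slack} at an arbitrary tolerance, we add an erasure of the whole
block.

\begin{corollary}[The logarithmic slack]\label{cor:slack}
Fix $\err_0<1$ and let $0<\nu\le\err\le\err_0$. Consider one use of the
channel that applies $\cN^{\otimes n}$ and then erases its entire output with
probability $\err-\nu$. Let $\hat\rho$ be its Choi state, and let $m^*$ be the
largest target dimension achievable with infidelity at most $\err$. As
$\nu\to0$ with $\nu^2K^n\to\infty$,
\begin{equation}\label{eq:twoebits}
 \log_2m^*=I_H^{\err-\nu}(A\rangle B)_{\hat\rho}-\log_2\frac1\nu+2+o(1).
\end{equation}
\end{corollary}
\begin{proof}
Put $\delta\coloneqq\err-\nu$. The hypotheses commute. On the support of
$\hat\rho$, their likelihood ratio is $K^n$ without erasure and $d^{-n}$ with
erasure. The optimal test accepts exactly the first part, and so
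$2^{I_H^\delta}=K^n/(1-\delta)$.

After an erasure, the final state is a product state and has fidelity at most
$1/m$. The optimal infidelity therefore lies between
\[
 \delta(1-1/m)+(1-\delta)\err^*(n,m)\quad\text{and}\quad
 \delta+(1-\delta)\err^*(n,m).
\]
Fix $0<\eta<1$, and let
$m_\pm\coloneqq\lfloor(1\pm\eta)\,4\nu K^n/(1-\delta)\rfloor$. Then
$1/m_\pm=o(\nu)$. By Theorem~\ref{thm:main}, $m_-$ is eventually achievable
and $m_+$ is not, even for entanglement generation.

No larger dimension is achievable either. The instrument of
\cite[Section~5.1]{CW} converts $\Phi^m$ exactly into any smaller target by
one-way operations. Applying it after a code cannot decrease fidelity, and
fixing its best outcome gives an entanglement generation code. Letting
$\eta\to0$ proves \eqref{eq:twoebits}.
\end{proof}

For $\nu=\err$ there is no erasure. As $\err\to0$ with $\err^2K^n\to\infty$,
the optimal dimension for $\cN^{\otimes n}$ is then $(4+o(1))\err K^n$. The
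zero-variance guarantee of \cite[Proposition~6.4]{CW} is
$\lfloor\err K^n\rfloor$.

\section{An antisymmetric example and quantitative scope}\label{sec:scope}
One might hope from \eqref{eq:ratio} that $e_{d,m}$ can be divided by four
for every state, at least when the error is small and the target is large.
An elementary example rules this out. Let $\mathcal A_d$ be the complement of
the Werner--Holevo channel~\cite{WH}. It maps $\mathbb C^d$ to
$\bigwedge^2\mathbb C^d$, with Kraus operators
$v\mapsto(v\wedge e_j)/\sqrt{d-1}$ for an orthonormal basis $(e_j)_j$.

\begin{proposition}[No general factor better than two]\label{prop:anti}
For one use of $\mathcal A_d$ and $2\le m\le d$, each of the three tasks has
\begin{equation}
 \err^*(1,m)\ge\frac{m-1}{2(d-1)}
 \ge\frac12\Bigl(1-\frac1m\Bigr)\Bigl(1-\frac1d\Bigr)e_{d,m}.
\end{equation}
\end{proposition}
\begin{proof}
The Choi state has rank $d$, and $\rho_B$ is maximally mixed. Taking $T$ in
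\eqref{eq:cost} to be the support projector gives
$e_{d,m}\le(dm-1)/(d-1)^2$. This proves the second inequality.

By covariance, we may assume that a generation code uses only the span of
$e_1,\dots,e_m$. The Kraus operators with $j\le m$ then act as $\mathcal A_m$,
with total probability $(m-1)/(d-1)$. For an input marginal $\tau$, the
environment state of $\mathcal A_m$ is $(I-\tau^\top)/(m-1)$. Hence the joint
output on $LB$ has norm at most $1/(m-1)$. The fidelity of any decoder is the
expectation of a positive operator of trace $\binom m2/m$. It is therefore at
most $1/2$.
\end{proof}

Taking $1\ll m\ll d$ shows that no general bound can replace $e_{d,m}$ by a
constant multiple smaller than $\frac12e_{d,m}$, even for small errors and
large targets.

Theorem~\ref{thm:main} has two limitations. The dimension $K$ required by the
proof is enormous, and we have not tried to reduce it. Also, \eqref{eq:main}
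determines the infidelity asymptotically only when $m/K^n\to0$.

\section{Conclusion}\label{sec:conclusion}
\subsection{Summary}
For a fixed random-projection channel of sufficiently large dimension and
design order, we determined the leading term of the optimal infidelity
whenever $m/K^n\to0$. Random subspaces with Petz decoding attain it, at every
rate below capacity. For this channel, the binary-testing bound has the
correct dependence on both blocklength and target dimension. It misses only a
constant, which is two ebits for large targets.

The reason is that a good quantum code must hide its logical state from
small subsystems. This forces overlaps that a classical code could remove by
expurgation.

\subsection{Future directions}
The enumerator calculation suggests that \eqref{eq:intro} may hold in much
smaller dimensions, and an explicit small example would be valuable. It also
remains open whether random subspaces are optimal when $m/K^n$ tends to a
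positive constant. Finally, Lemma~\ref{lem:reciprocal} uses little about the
channel. It may help to turn other weight-enumerator bounds into bounds on
the infidelity of approximate quantum codes.

\section*{AI assistance}
This manuscript, including its proofs, was produced by an AI system. It has
not been peer reviewed or formally verified.

\appendix
\section{Construction of the weak observation}\label{app:weak}
We use two facts about Haar measure.

First, let $Y_1,\dots,Y_j\in\cH_0$ be orthonormal and let $\Pi$ be Haar
distributed. The vector $(\langle Y_i,u\rangle/\sqrt\gamma)_{i\le j}$ is
within $L_1$-Wasserstein distance $8jk/\sqrt d$ of a standard Gaussian
vector. This is \cite[Theorem~2]{MM}, with $\|u\|=k-1$ and
$\|u\|_2^2=d(k-1)$.

Second, a function on the unitary group $U(d)$ that is $a$-Lipschitz in the
Hilbert--Schmidt norm has variance $O(a^2/d)$ \cite[Chapter~5]{Meckes}.

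\begin{proof}[Proof of Lemma~\ref{lem:weak}]
Set
\[
 \theta\coloneqq\frac1{32},\qquad
 r\coloneqq\Bigl\lceil\frac{32k^2}{\sigma\theta^2}\Bigr\rceil,\qquad
 \kappa\coloneqq\Bigl(\frac{1+\theta}{1-\theta}\Bigr)^r,\qquad
 D\coloneqq d^2-1 .
\]
The observation $w=(w_1,\dots,w_r)$ is an orthonormal $r$-tuple in $\cH_0$.
Given $P$, its density with respect to the uniform distribution is
\begin{equation}\label{eq:tilt}
 \prod_{j=1}^r(1+\theta\tanh\xi_j),\qquad
 \xi_j\coloneqq\langle w_j,u\rangle/\sqrt\gamma .
\end{equation}
This integrates to one, by invariance under the sign changes
$w_j\mapsto-w_j$. Bayes' rule gives (b).

\emph{Proof of (a).}
Invariance under rotations fixing $u$ gives $\E[w_j\mid P]=\lambda u$. Since
$\|u\|_2^2=\gamma D$,
\[
 \lambda=\frac{\theta\,\E_{\rm unif}[\xi_1\tanh\xi_1]}{\sqrt\gamma\,D},
\]
which does not depend on $P$. Define $y\coloneqq(r\lambda)^{-1}\sum_jw_j$, so
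that $\E[y\mid P]=u$.

Consider the $2r$ coordinates of the vectors $\sqrt D\,w_j$ in a plane
containing $u$ and $Y$. Under the uniform distribution, they converge in law
and in all moments to independent standard Gaussians as $D\to\infty$. For a
standard Gaussian $z$,
\[
 \E[z\tanh z]=\E\cosh^{-2}z\ge\E e^{-z^2}=3^{-1/2}.
\]
Hence $\lambda\ge\theta/(2\sqrt\gamma D)$ for large $K$.

Put $\zeta_j\coloneqq\sqrt D\langle Y,w_j\rangle$. Under \eqref{eq:tilt},
these variables become independent in the limit. The tilt leaves the even
moments of each one unchanged. Thus each has limiting variance at most $1$
and fourth central moment at most $16\cdot3$. Their sum has limiting fourth
central moment at most $3r^2+48r\le51r^2$. The convergence is uniform in the
angle between $Y$ and $u$. For large $K$, it follows that
\[
 \bigl(\E[\langle Y,y-u\rangle^4\mid P]\bigr)^{1/2}
 \le\frac8{r\lambda^2D}\le\frac{32\gamma D}{r\theta^2}
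 \le\frac{32k^2K}{r\theta^2}\le\sigma K .
\]

\emph{Proof of (c) for Haar measure.}
Take any sequence of pairs $(w,Y)$ with $K\to\infty$. Extend $w$ by a unit
vector $w_{r+1}$, orthogonal to the others, so that their span contains $Y$.
Pass to a subsequence along which the coordinates of $Y$ converge.

The tilt \eqref{eq:tilt} is bounded and continuous. By the first fact, the
conditional law of $(\xi_1,\dots,\xi_{r+1})$ converges weakly to a product
law. Each factor has second moment $1$ and mean at most $\theta$ in absolute
value. Variance is lower semicontinuous under weak convergence. Therefore
\[
 \liminf\gamma^{-1}\Var_w\langle Y,u\rangle\ge1-\theta^2>1-2^{-9}.
\]

Next, \eqref{eq:gamma} gives $\E\Tr(YP)^2=1-\gamma/d$. As a function of the
unitary that conjugates $P$, the quantity $\Tr(YP)^2$ is $4k^2$-Lipschitz.
By the second fact, its variance is $O(1/d)$. Property (b) then gives
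$\E_w\Tr(YP)^2\to1$, uniformly in $w$ and $Y$. So both inequalities in (c)
hold strictly for Haar measure once $K$ is large.

\emph{Passage to finite designs.}
Fix such a $K$. The two conditional quantities are jointly continuous in
$w$, $Y$, and the law of $\Pi$, with the weak topology on laws. The pair
$(w,Y)$ ranges over a compact set. Thus (c) holds throughout a weak
neighborhood of Haar measure. Polynomials in the entries of $\Pi$ are dense
in the continuous functions, so every design of sufficiently large order
lies in that neighborhood.
\end{proof}

\section{Proof of the fourth-moment estimate}\label{app:fourth}
We replace the projectors by Gaussian matrices and then apply Wick's formula.

\begin{proof}[Proof of Lemma~\ref{lem:fourth}]
\emph{Comparison with Gaussian matrices.}
Let $g$ and $g_0$ be standard Gaussian vectors in $\cH$ and $\cH_0$. We claim
that, for every linear map $\Gamma$ from $\cH$ to Hermitian matrices,
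\begin{equation}\label{eq:comparison}
 \|\Gamma(J_iP)\|_{L_4}\le c\sqrt{v_i}\,\|\Gamma(g)\|_{L_4}.
\end{equation}
Since the design has order at least four, we may take $\Pi$ Haar distributed.
Realize it as the projector onto the $K$ largest eigenvalues of $g_0$. By
unitary invariance,
\[
 u=a\,\E[g_0\mid\Pi],\qquad a=\frac{\|u\|_2^2}{k\,\E\Tr[g_0\Pi]}.
\]
The semicircle law gives $\E\Tr[g_0\Pi]\ge d^{3/2}/c$ for large $d$. Hence
$a\le c\sqrt\gamma$. Let $\zeta$ be a standard real Gaussian. The triangle
and Jensen inequalities give
\[
 \|\Gamma(J_iP)\|_{L_4}\le\|\Gamma(\zeta J_iI)\|_{L_4}
 +c\,\|\Gamma(\sqrt\gamma\,J_ig_0)\|_{L_4}.
\]
The covariances of the two Gaussian vectors on the right add up to the
second-moment operator of $J_iP$, which is at most $v_i$. Each vector can
therefore be realized as a conditional expectation of $\sqrt{v_i}\,g$.
Another use of Jensen's inequality proves \eqref{eq:comparison}.

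Apply \eqref{eq:comparison} at each site in turn. Since $\Delta(Y)$ is the
traceless part of $m\Psi^\dagger Y\Psi$, it remains to prove that
\begin{equation}\label{eq:gaussian}
 \Bigl\|m\Psi^\dagger\Bigl(\bigotimes_ig_i\Bigr)\Psi\Bigr\|_{L_4}^4
 \le c^nK^{n/4}\frac{m^2}{N^2}
\end{equation}
for independent copies $g_i$ of $g$.

\emph{The Gaussian moment.}
Let $z_j\coloneqq g_j+\mathrm ig_j'$, with further independent copies $g_j'$,
and let $z\coloneqq\bigotimes_jz_j$. By Jensen's inequality, the left side of
\eqref{eq:gaussian} is at most $m^3\,\E\Tr(\tau z\tau z^\dagger)^2$. We have
$\E[z_j\otimes z_j]=0$ and
\[
 \E[z_jYz_j^\dagger]=\E[z_j^\dagger Yz_j]=2\Tr_j[Y]\otimes I_j .
\]
So Wick's formula has just two pairings at each site. If $S$ is the set of
sites using the first pairing, we obtain
\[
 \E\Tr(\tau z\tau z^\dagger)^2=4^n\sum_S\Tr(\tau_{SC}\tau_{S^cC})^2,
\]
where the traces are over $A^nC$. The summand is unchanged when $S$ and $S^c$
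are exchanged, so assume that $|S|\le n/2$. Then
\begin{align*}
 \Tr(\tau_{SC}\tau_{S^cC})^2
 &\le\Tr[\tau_{SC}^2\tau_{S^cC}^2]
 \le\|\tau_{S^cC}\|\,\Tr_{SC}[\tau_{SC}^2\tau_C]\\
 &\le d^{|S|}\,\|\tau\|\,\|\tau_C\|\,\|\tau_{SC}\|_2^2
 \le\frac{c^nK^{n/4}}{mN^2}.
\end{align*}
The last step uses \eqref{eq:admissible}, \eqref{eq:regular}, and
\eqref{eq:purity}. Summing over $S$ proves \eqref{eq:gaussian}.
\end{proof}

\end{document}
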